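# Sharp Universality for Permutation Equivariant Neural Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural functional networks (NFNs) process the weights of other networks through layers that commute with neuron permutations. One such layer expresses every linear equivariant map. Deep stacks approximate every continuous equivariant map only after some inputs are excluded, and the standard exclusion set has codimension one. We determine the smallest possible dimension of an exclusion set. Suppose every permutable layer has at least four neurons, and let $\omega_i$ be the number of parameters attached to a neuron of layer $i$. Then the optimal codimension is exactly $2\min_i(\omega_i+\omega_{i+1})-8$, with the minimum taken over adjacent permutable layers. Six NF-Layers attain this value, however large the input network is, and no deeper NFN improves on it. Five NF-Layers fall short once the permutable widths are at least six. For three, four and five NF-Layers, we determine the optimal codimension up to an additive term independent of the hidden widths.

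## 1 Introduction

A network that reads the weights of another network should not depend on how the neurons of its input are numbered. Zhou et al. [1] built this requirement into their *NF-Layer*. Their main theoretical result (Proposition 1 of [1]) is a completeness statement: a linear map on weight space is equivariant to neuron permutations if and only if it is an NF-Layer. Navon et al. [2] characterized the linear layers when only hidden neurons are permuted.

The maps one wants to learn, such as pruning masks or weight edits, are nonlinear. In this work we extend the completeness statement from linear maps to continuous maps. The extension fails at some inputs, so we ask how few inputs must be excluded and how the answer depends on the depth of the NFN.

We give explicit exclusion sets for NFNs with two to five hidden layers. They are described by *clones*, which are neurons with the same bias and the same multisets of incoming and outgoing weights. We then construct families of inputs showing that these sets cannot be made much smaller. From five hidden layers on, the two bounds coincide. The results cover both symmetry groups of [1].

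**Relation to Dayan et al.** The closest earlier result is due to Dayan, Eitan and Maron [3]. For hidden neuron permutations, they prove universality on compact sets where the biases within each hidden layer are distinct. They also show that some exclusion is necessary, and note that other exclusion sets can be used. Their bias set is a union of hyperplanes, and a training trajectory crosses it whenever two biases change order. We replace codimension one by a codimension that grows linearly with the width. We prove that no exclusion set does better, and we find the least depth that attains it.

## 2 Universality of equivariant neural functionals

**Table 1:** The optimal codimension $\kappa_m$ of an exclusion set for NFNs with $m$ hidden layers and one input channel (Theorem 1). The example has widths $(2,32,32,3)$ and hidden neuron permutations.

| $m$ | Excluded inputs $X_m$ | $\kappa_m$ | Example |
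|---|---|---|---|
| 2 | two neurons with equal sums | $\lambda_2$ to $\lambda_2+2$ | 4 to 6 |
| 3 | clone pattern $(1)$ | $\lambda_3$ to $\lambda_3+2s$ | 35 to 45 |
| 4 | patterns $(1,2)$, $(2,1)$, $(1,1,1)$ | $\lambda_4$ to $\lambda_4+s$ | 102 to 107 |
| $\ge5$ | patterns $(2,2)$, $(1,2,1)$, $(1,1,1,1)$ | exactly $\lambda_5$ | 134 |

### 2.1 Preliminaries

The input network has $n_i$ neurons in layer $i$, for $0\le i\le L$. We identify each parameter position, or *entry*, with the set of neurons it touches. A bias entry is $\{u\}$, with $u$ in one of the layers $1,\dots,L$. A weight entry is $\{u,y\}$, with $u$ and $y$ in adjacent layers. Let $\Omega$ be the set of entries. The weight space with $c$ channels is $\mathcal U^c=(\mathbb R^c)^\Omega$, and we write $U_{uy}$ for $U_{\{u,y\}}$.

The group $G$ is either $\prod_{i=0}^LS_{n_i}$ (the **NP** setting) or $\prod_{i=1}^{L-1}S_{n_i}$ (the **HNP** setting). It acts by $(\sigma U)_{\sigma\alpha}=U_\alpha$. Layers that contribute a factor to $G$ are *permutable*, and we assume there are at least two. We write $i\sim j$ for adjacent permutable layers. The *type* $[u]$ of a neuron, or $[\alpha]$ of an entry, is its $G$-orbit.

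For an entry type $O$, put
$$S_O(z)=\sum_{\beta\in O}z_\beta,\qquad S_{u,O}(z)=\sum_{\beta\in O,\ \beta\ni u}z_\beta .$$
An **NF-Layer** is a $G$-equivariant affine map between weight spaces. By [1, 2], these are exactly the maps
$$(Hz)_\alpha=q_{[\alpha]}+d_{[\alpha]}z_\alpha+\sum_{u\in\alpha}\sum_O b_{[\alpha],[u],O}\,S_{u,O}(z)+\sum_O a_{[\alpha],O}\,S_O(z),\tag{1}$$
with vectors $q$ and matrices $a,b,d$. Indeed, the orbit of a pair $(\alpha,\beta)$ is determined by the two types and the layers in which $\alpha$ and $\beta$ share a neuron. Expanding the coefficient of $z_\beta$ in the indicators of $\beta\supseteq T$, for $T\subseteq\alpha$, gives (1).

Fix a continuous non-polynomial activation $\rho$, such as ReLU. An NFN with $m$ hidden layers is a map
$$H_m\circ\rho\circ H_{m-1}\circ\dots\circ\rho\circ H_0:\ \mathcal U^c\to\mathcal U^{c'},$$
with any number of hidden channels. It has $m+1$ NF-Layers. A class of NFNs is **universal on** a compact set $K$ if every continuous equivariant $f:\mathcal U^c\to\mathcal U^{c'}$ is a uniform limit on $K$ of members of the class.

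Call $Z\subseteq\mathcal U^c$ an **exclusion set for depth $m$** if NFNs with at most $m$ hidden layers are universal on every compact set disjoint from $Z$. We allow $m=\infty$, meaning any finite depth, and we assume no regularity of $Z$. With $\dim$ denoting Hausdorff dimension, define
$$\kappa_m=\sup\{\dim\mathcal U^c-\dim Z:\ Z\text{ is an exclusion set for depth }m\}.$$

### 2.2 Equivariant NFNs

Let $\omega_i$ be the number of entries that contain a given neuron of layer $i$, and let $s_i$ be the number of types among them. Thus $\omega_0=n_1$, and $\omega_i=n_{i-1}+n_{i+1}+1$ for $i\ge1$, where $n_{L+1}=0$. Let $s$ be the largest $s_i$ over permutable layers. Then $s\le3$ in the NP setting and $s=\max(n_0,n_L)+2$ in the HNP setting. Taking minima over permutable layers, put
$$\lambda_2=\min_i s_i,\qquad \lambda_3=\min_i\omega_i,$$
$$\lambda_4=\min_{j\sim i\sim j'}(\omega_i+\omega_j+\omega_{j'}-4),\qquad \lambda_5=\min_{i\sim j}(2\omega_i+2\omega_j-8),$$
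where $j=j'$ is allowed.

The *profile* of a neuron consists of its type, its bias, its multiset of incoming weights and its multiset of outgoing weights. Distinct neurons with the same profile are **clones**. Let $\delta_i(U)$ be $n_i$ minus the number of distinct profiles in layer $i$, so that $\delta_i=0$ for a non-permutable layer. We say that $U$ *contains the pattern* $(e_1,\dots,e_r)$ if there are $r$ consecutive layers whose values of $\delta$ are at least $e_1,\dots,e_r$, respectively. We define four sets of inputs.

- $X_2$: two distinct neurons of one permutable layer have the same sums $(S_{u,O}(U))_O$.
- $X_3$: $U$ contains the pattern $(1)$.
- $X_4$: $U$ contains $(1,2)$, $(2,1)$ or $(1,1,1)$.
- $X_5$: $U$ contains $(2,2)$, $(1,2,1)$ or $(1,1,1,1)$.

**Theorem 1.**

1. *For $m=2,3,4,5$, the set $X_m$ is a finite union of linear subspaces of codimension at least $c\lambda_m$. NFNs with $m$ hidden layers are universal on every compact set disjoint from $X_m$.*
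2. *If every permutable layer has at least four neurons, then*
$$\kappa_m=c\lambda_5\qquad\text{for all }5\le m\le\infty,$$
*and*
$$\lambda_2\le\frac{\kappa_2}{c}\le\lambda_2+2,\qquad \lambda_3\le\frac{\kappa_3}{c}\le\lambda_3+2s,\qquad \lambda_4\le\frac{\kappa_4}{c}\le\lambda_4+s.$$
3. *If every permutable layer has at least six neurons, then $\kappa_4<\kappa_5$. Hence six NF-Layers are necessary and sufficient to attain the optimal codimension.*

*Proof (sketch).* Appendix A describes the information available at an entry after $m$ hidden layers. Appendix B shows that, outside $X_m$, this information determines the input and the entry up to a permutation. It also bounds the dimension of $X_m$. For optimality, Appendix C exchanges the values in a $2\times2$ submatrix so that the orbit changes but a particular linear functional of the output does not. The appendices give the full proof. ∎

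### 2.3 Invariant NFNs

If $f$ is continuous and invariant, then copying $f(U)$ to every entry gives an equivariant map. So part 1 also holds for invariant targets, after the output is averaged over entries.

Under the hypothesis of part 2, the codimension $c\lambda_5$ is optimal here too. For $m=\infty$, Appendix C constructs pairs of inputs in different orbits whose hidden features have the same multiset on every entry type, at every depth. Sum pooling followed by an MLP cannot separate such a pair.

## 3 Applications

**Families of weights.** Let $\theta:[0,1]^r\to\mathcal U^c$ be Lipschitz, with $r<c\lambda_5$. Its image has measure zero in the quotient by each subspace of $X_5$. Hence almost every translate of the image misses $X_5$, and six NF-Layers are universal on that entire translate. For widths $(784,128,128,10)$ in the HNP setting with $c=1$, this covers families with up to $2095$ parameters. By contrast, a path whose endpoints order two biases oppositely meets the bias hyperplanes, and so does every small translate of it.

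**Other architectures.** Take the HNP setting with $c=c'=1$. Dayan et al. [3] prove that, on every compact set, NFNs approximate the same continuous equivariant maps as DWSNets [2], graph metanetworks [4] and neural graph GNNs [5]. When hidden widths are at least four, the optimal codimension at unrestricted depth is therefore $\lambda_5$ for all of these architectures.

## 4 Related work

The linear layers of [1] come from parameter sharing along orbits [6]. They have since been extended to general tensor collections [7] and rederived from irreducible representations [8]. Universality outside a small exclusion set appears in [9], and for weight spaces in [3].

Appendix A adapts a standard method. Message passing is controlled by color refinement [10, 11], and the Stone–Weierstrass theorem converts separation into approximation [12, 13]. Pacini et al. [14] develop the entrywise form of this principle for equivariant networks.

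Color refinement identifies almost all graphs [15], and the graphs it identifies have been characterized [16, 17]. The exchange in Appendix C is a small instance of the twisting idea of Cai, Fürer and Immerman [18]. Our contribution is the dimension of the failure set in weight space and its dependence on depth, which to our knowledge had not been determined.

## 5 Conclusion

Completeness of NF-Layers extends from linear to continuous equivariant maps outside an explicit union of subspaces. Six layers reach the smallest possible dimension for the excluded set.

**Limitations and future work.** The optimality statements assume permutable widths of at least four. For two, three and four hidden layers, an additive gap of at most $2cs$ remains. We do not bound the number of hidden channels in terms of the accuracy.

# Appendix

## A What an NFN of given depth computes

### A.1 Colors

For an input $U$, define colors of neurons by
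$$\psi^0(u)=\big([u],(S_{u,O}(U))_O\big),$$
$$\psi^{t+1}(u)=\big(\psi^t(u),\{\!\{(U_{uy},\psi^t(y)):y\text{ adjacent to }u\}\!\}\big),$$
where double braces denote multisets. Define also
$$\eta^t(\alpha)=\big(U_\alpha,\{\psi^t(u):u\in\alpha\}\big),\qquad \gamma^t=\{\!\{\eta^t(\alpha):\alpha\in\Omega\}\!\},$$
and $\gamma^{-1}=(S_O(U))_O$. For $m\ge1$, put
$$\xi^m(\alpha)=\big(\eta^{m-1}(\alpha),\gamma^{m-2}\big).$$
We show the input as an extra argument when needed.

The following facts are immediate from the definitions.

- Each of these objects determines its predecessors.
- The color $\psi^0(u)$ includes the bias of $u$, and $\psi^1(u)$ determines the profile of $u$.
- For $t\ge0$, $\gamma^t$ determines the multiset of neuron colors $\psi^t$, because each neuron of layer $i$ lies in exactly $\omega_i$ entries.

Given $\psi^{m-1}(u)$, knowing $\psi^m(u)$ is equivalent to knowing the multiset of $\eta^{m-1}(\beta)$ over $\beta\ni u$. Therefore:

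**(★)** The color $\xi^{m+1}(\alpha)$ carries the same information as the following three items together: $\xi^m(\alpha)$; the multiset $\{\!\{\xi^m(\beta):\beta\ni u\}\!\}$ for each $u\in\alpha$; and the multiset $\{\!\{\xi^m(\beta):\beta\in\Omega\}\!\}$.

### A.2 Colors and approximation

**Proposition 2.** *Let $m\ge1$.*

*(a) In any NFN, the feature at entry $\alpha$ after the $m$-th activation is a function of $\xi^m(U,\alpha)$.*

*(b) Let $K$ be compact and $f:K\to\mathcal U^{c'}$ continuous. Suppose that $f(U)_\alpha=f(V)_\beta$ whenever $U,V\in K$ and $\xi^m(U,\alpha)=\xi^m(V,\beta)$. Then $f$ is a uniform limit of NFNs with $m$ hidden layers.*

*Proof.* Part (a) follows from (1) when $m=1$, and from (1) and (★) by induction.

For (b), we may assume $c'=1$, since networks can be run in parallel. Regard an output as a function on the compact space $Y=K\times\Omega$. Let $F_m$ be the uniform closure of the outputs of NFNs with $m$ hidden layers. It is a linear space that contains the constants. It is stable under NF-Layers, since two NF-Layers compose to an NF-Layer. It contains $\rho\circ g$ for every $g\in F_{m-1}$.

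By [19], for continuous non-polynomial $\rho$, the span of the functions $x\mapsto\rho(w\cdot x+b)$ is dense in $C(\mathbb R^r)$, uniformly on compact sets. So $F_m$ contains the closed unital algebra generated by $F_{m-1}$. By Stone–Weierstrass, this algebra contains every continuous function on $Y$ that agrees at any two points not separated by $F_{m-1}$. It therefore suffices to show that $F_{m-1}$ separates points with different colors $\xi^m$.

For $m=1$ this holds because (1) can output type indicators, each channel of $U_\alpha$, and each of the sums in $\xi^1$.

Assume it holds for $m$, and let $\xi^{m+1}(U,\alpha)\ne\xi^{m+1}(V,\beta)$. If the colors $\xi^m$ already differ, we are done because $F_{m-1}\subseteq F_m$. Otherwise $\alpha$ and $\beta$ have the same type. By (★), some value of $\xi^m$ has different multiplicities in a corresponding pair of multisets. By the induction hypothesis and polynomial interpolation, the algebra generated by $F_{m-1}$ contains a function $g$ that equals the indicator of this value on the finite set $\{U,V\}\times\Omega$. Then $g\in F_m$. An NF-Layer applied to $g$ computes the multiplicity in question, and the result lies in $F_m$ and separates the two points. ∎

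## B Universality outside $X_m$

### B.1 Codimension

Equality of the sums at two neurons of layer $i$ imposes $cs_i$ independent linear conditions. This proves the claim about the codimension of $X_2$.

For $m\ge3$, fix $U$. Let $\mu(\alpha)$ be the number of entries with value $U_\alpha$ in the weight matrix or bias vector that contains $\alpha$. Let $E(U)$ be the subspace of inputs that satisfy all equalities between entries that $U$ satisfies within each matrix or vector. Only finitely many such subspaces exist, and
$$\operatorname{codim}E(U)=c\sum_{\alpha}\Big(1-\frac1{\mu(\alpha)}\Big).$$
Clones in $U$ are clones throughout $E(U)$. Hence $X_m$ is the union of the subspaces $E(U)$ over $U\in X_m$.

**Lemma 3.** *If $\delta_i(U)\ge e_i$ for all $i$, where $e_i\in\{0,1,2\}$, then*
$$\operatorname{codim}E(U)\ge c\Big(\sum_ie_i\omega_i-2\sum_ie_ie_{i+1}\Big).$$

*Proof.* In each layer with $e_i=1$, choose a pair of clones. In each layer with $e_i=2$, choose a triple of clones or two disjoint pairs. The chosen sets $C$ in layer $i$ then satisfy $\sum_C(|C|-1)=e_i$.

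If $\alpha$ meets $C$, its value occurs at every neuron of $C$ within the same matrix or vector. Thus $\mu(\alpha)\ge|C|$. A set $C$ in layer $i$ meets $|C|\omega_i$ entries, so summing $1-1/|C|$ over them gives $(|C|-1)\omega_i$.

An entry meets at most two chosen sets. For sets $C,C'$ in adjacent layers, there are $|C||C'|$ entries meeting both, and for each of these we discard the smaller contribution. The amount discarded is
$$|C||C'|\Big(1-\frac1{\min(|C|,|C'|)}\Big).$$
For sizes $(2,2)$, $(2,3)$ and $(3,3)$, this equals $2$, $3$ and $6$. In each case it is at most $2(|C|-1)(|C'|-1)$. Summing proves the bound. ∎

We apply Lemma 3 to each pattern, omitting the factor $c$.

- The pattern $(1)$ gives $\omega_i\ge\lambda_3$.
- The patterns $(1,2)$, $(2,1)$ and $(1,1,1)$ give $\omega_i+\omega_j+\omega_{j'}-4\ge\lambda_4$, for some $j\sim i\sim j'$.
- The pattern $(2,2)$ gives $2\omega_i+2\omega_{i+1}-8\ge\lambda_5$.
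- The pattern $(1,2,1)$ gives $\omega_{i-1}+2\omega_i+\omega_{i+1}-8$. This is the average of two expressions of the preceding form, so it is at least $\lambda_5$.
- The pattern $(1,1,1,1)$ gives $\omega_i+\omega_{i+1}+\omega_{i+2}+\omega_{i+3}-6\ge\lambda_5+2$.

### B.2 Recovering the input from one color

**Lemma 4.** *Let $m\in\{2,3,4,5\}$ and $U\notin X_m$. If $\xi^m(U,\alpha)=\xi^m(V,\beta)$, then some $\sigma\in G$ satisfies $\sigma U=V$ and $\sigma\alpha=\beta$.*

*Proof.* For $x\in\alpha$, its *counterpart* is the neuron of $\beta$ in the same layer. The hypothesis says that $U_\alpha=V_\beta$, that counterparts have the same color $\psi^{m-1}$, and that $\gamma^{m-2}(U)=\gamma^{m-2}(V)$. In particular, $U$ and $V$ have the same multiset of colors $\psi^{m-2}$. A bijection of neurons that preserves these colors preserves types, so it belongs to $G$.

**Depths 2 and 3.** The colors $\psi^{m-2}$ of $U$ are pairwise distinct. Let $\sigma$ be the unique bijection that preserves them. Each entry is identified by the colors of its neurons, so equality of $\gamma^{m-2}$ gives $\sigma U=V$. Counterparts have equal colors, so $\sigma\alpha=\beta$.

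**A reduction for depths 4 and 5.** Call a neuron *lone* if it has no clone. Each profile occurs equally often in $U$ and $V$.

Suppose $\sigma$ preserves $\psi^2$. Then it preserves biases. It also preserves every weight $U_{xy}$ with $y$ lone, since $\psi^2(x)$ lists exactly one weight to a neuron with the profile of $y$. Finally, it sends each lone neuron of $\alpha$ to its counterpart. It is therefore enough to construct $\sigma$ with three properties:

- it preserves $\psi^2$;
- it preserves the weights between non-lone neurons;
- it sends non-lone neurons of $\alpha$ to their counterparts.

A *run* is a maximal interval of layers with $\delta_i\ge1$. A weight between non-lone neurons lies within one run, so runs can be treated independently. On a layer outside all runs, or a run of one layer, take any bijection that preserves $\psi^2$ and sends the neuron of $\alpha$ in that layer, if there is one, to its counterpart.

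It remains to treat longer runs. When a profile class has two members, we write $\bar u$ for the clone of $u$. If $\sigma u$ has the same color $\psi^2$ as $u$, then the two clones also have equal colors $\psi^2$, since the multisets of $\psi^2$ agree class by class.

**Depth 4.** Since $U\notin X_4$, a longer run has two layers, each with $\delta=1$. Its non-lone neurons form two pairs $A$ and $B$. We choose $u\in A$, $k\in B$ and an entry $\{u',k'\}$ of $V$ with
$$\eta^2(U,\{u,k\})=\eta^2(V,\{u',k'\}),$$
according to three cases.

- If $\alpha$ joins $A$ to $B$, use $\alpha$ and $\beta$.
- If $\alpha$ contains exactly one neuron of $A\cup B$, say $u\in A$, let $u'$ be its counterpart. Take any $k\in B$. Equality of $\psi^3$ at $u$ and $u'$ supplies $k'$.
- Otherwise take any $u$ and $k$. Equality of $\gamma^2$ supplies $u'$ and $k'$.

Send $u,\bar u,k,\bar k$ to $u',\bar u',k',\bar k'$, and match the lone neurons by profile. This map preserves $\psi^2$ and $U_{uk}$. The color $\psi^2(u)$ determines the multiset $\{\!\{U_{uk},U_{u\bar k}\}\!\}$, so $U_{u\bar k}$ is preserved. Likewise $U_{\bar uk}$ is preserved. Finally, $\gamma^2$ determines the multiset of all four weights between $A$ and $B$, so $U_{\bar u\bar k}$ is preserved.

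**Depth 5.** Since $U\notin X_5$, a longer run has two or three layers. If it has two, one of them has $\delta=1$. If it has three, the middle one has $\delta=1$. In either case there is a layer whose non-lone neurons form one pair $A$, and every other layer of the run is adjacent to it. Call those other layers *outer*. The entry $\alpha$ contains at most one outer neuron.

We choose $u\in A$ and a neuron $u'$ of $V$ with the same color $\psi^3$, again according to three cases.

- If $\alpha$ meets $A$, let $u$ be that neuron and $u'$ its counterpart.
- If $\alpha$ misses $A$ but contains a non-lone outer neuron $z$, with counterpart $z'$, take any $u\in A$. Equality of $\psi^4$ at $z$ and $z'$ supplies $u'$ with the same color $\psi^3$ and with $V_{u'z'}=U_{uz}$.
- Otherwise take any $u\in A$. Equality of $\gamma^3$ supplies $u'$.

Send $u,\bar u$ to $u',\bar u'$, and match the lone neurons of this layer by profile. Since $\psi^3(U,u)=\psi^3(V,u')$, each outer layer has a bijection $\sigma$ satisfying
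$$\big(U_{uy},\psi^2(U,y)\big)=\big(V_{u',\sigma y},\psi^2(V,\sigma y)\big)\quad\text{for all }y\text{ in that layer}.$$
If $\alpha$ contains a non-lone outer neuron $z$, we can arrange that $\sigma z$ is its counterpart $z'$. Indeed, $z$ and $z'$ have the same color $\psi^2$. Also $U_{uz}=V_{u'z'}$, by $U_\alpha=V_\beta$ in the first case and by construction in the second.

The color $\psi^2(y)$ determines $\{\!\{U_{uy},U_{\bar uy}\}\!\}$. Since $U_{uy}$ is preserved, so is $U_{\bar uy}$. This covers all weights between non-lone neurons of the run. ∎

Now let $K$ be compact and disjoint from $X_m$, and let $f$ be continuous and equivariant. If $U,V\in K$ and $\xi^m(U,\alpha)=\xi^m(V,\beta)$, Lemma 4 gives
$$f(V)_\beta=f(\sigma U)_{\sigma\alpha}=f(U)_\alpha .$$
Proposition 2(b) then applies. Together with Section B.1, this proves part 1 of Theorem 1 and all the lower bounds on $\kappa_m$.

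## C Optimality

Assume that every permutable layer has at least four neurons.

### C.1 Four subspaces

Choose layers $j\sim i\sim j'$ and four disjoint pairs of neurons:

- $A=\{u,\bar u\}$ and $P=\{p,\bar p\}$ in layer $i$;
- $B=\{k,\bar k\}$ in layer $j$;
- $C=\{l,\bar l\}$ in layer $j'$.

Here the bar only names the other member of a pair. Let $\tau\in G$ swap the two members of all four pairs. To *tie* an entry $\alpha$ is to impose $U_\alpha=U_{\tau\alpha}$. To *balance* a pair is to require its two neurons to have the same sums $S_{\cdot,O}$. Define subspaces $E_m$ as follows.

| $m$ | Tied entries | Balanced pairs | Upper bound on $\operatorname{codim}(E_m)/c$ |
|---|---|---|---|
| $2$ | those joining $A$ to $B$ | $A$ | $s_i+2$ |
| $3$ | those meeting $A$ | $B,C$ | $\omega_i+s_j+s_{j'}$ |
| $4$ | those meeting $A\cup B\cup C$ | $P$ | $\omega_i+\omega_j+\omega_{j'}-4+s_i$ |
| $\infty$ | those meeting $A\cup P\cup B\cup C$ | none | $2\omega_i+\omega_j+\omega_{j'}-8$ |

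The last column counts equations. The permutation $\tau$ groups the tied entries into pairs, and the four rows have respectively
$$4,\qquad 2\omega_i,\qquad 2(\omega_i+\omega_j+\omega_{j'})-8,\qquad 4\omega_i+2\omega_j+2\omega_{j'}-16$$
tied entries. Balancing a pair in layer $h$ adds at most $s_h$ vector equations.

Every $E_m$ contains all inputs fixed by $\tau$. Every $U\in E_m$ satisfies
$$U_{uk}=U_{\bar u\bar k}=:g,\qquad U_{u\bar k}=U_{\bar uk}=:h.$$
Let $U^*$ be obtained by exchanging the entries $\{u,k\}\leftrightarrow\{u,\bar k\}$ and $\{\bar u,k\}\leftrightarrow\{\bar u,\bar k\}$. The map $U\mapsto U^*$ is an isometric involution of $\mathcal U^c$. On $E_m$ it exchanges the values $g$ and $h$ in this submatrix.

Define a linear functional, applied to the first channel, by
$$\Delta(z)=z_{pl}-z_{p\bar l}-z_{\bar pl}+z_{\bar p\bar l}.$$
Call $U\in E_m$ *generic* if $\Delta(U)\ne0$ and $U_\alpha\ne U_\beta$ whenever $\beta\notin\{\alpha,\tau\alpha\}$. The indicator of each set $\{\alpha,\tau\alpha\}$ is fixed by $\tau$, so it lies in $E_m$. Each genericity condition therefore fails only on a proper subspace of $E_m$. In particular, the generic inputs have the same dimension as $E_m$.

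### C.2 The exchange changes the orbit

**Lemma 5.** *If $U\in E_m$ is generic, then $U^*\notin GU$.*

*Proof.* Suppose $\sigma U=U^*$. Let $\alpha$ be one of $\{u,l\}$, $\{l,p\}$ and $\{p,k\}$. By genericity, the value $U_\alpha$ can occur in $U^*$ only at $\alpha$ or $\tau\alpha$. So $\sigma\alpha\in\{\alpha,\tau\alpha\}$.

Consecutive entries in this list share a neuron that $\tau$ moves, and $\sigma$ preserves layers. Hence $\sigma$ either fixes all of $u,l,p,k$ or acts as $\tau$ on all of them. It therefore sends $\{u,k\}$ to $\{u,k\}$ or to $\{\bar u,\bar k\}$. The input $U^*$ has value $h$ at both of these entries, whereas $U_{uk}=g\ne h$. This is a contradiction. ∎

### C.3 The exchange preserves one functional of the output

**Lemma 6.** *If $U\in E_m$ and $N$ is an NFN with at most $m$ hidden layers, then $\Delta(N(U))=\Delta(N(U^*))$.*

*Proof.* For finite $m$, put $t=m-2$. For $m=\infty$, take any $t$ such that $N$ has at most $t+2$ hidden layers. We first claim that, in $U$,
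$$\psi^r(u)=\psi^r(\bar u)\quad(0\le r\le t),\qquad \psi^r(k)=\psi^r(\bar k)\quad(0\le r<t).\tag{2}$$

A balanced pair agrees in $\psi^0$. Call a pair *tied* if all entries meeting it are tied. A tied pair also agrees in $\psi^0$. It agrees in $\psi^{r+1}$ whenever it agrees in $\psi^r$ and each of the four pairs that lies in an adjacent layer agrees in $\psi^r$. The cases are now as follows.

- For $m=2$, the pair $A$ is balanced.
- For $m=3$, the pairs $A,B,C$ agree in $\psi^0$, so $A$ agrees in $\psi^1$.
- For $m=4$, all four pairs agree in $\psi^0$. So $A,B,C$ agree in $\psi^1$, and then $A$ agrees in $\psi^2$.
- For $m=\infty$, we have $\tau U=U$, so every pair agrees in every color.

This proves (2).

Next we show that $\psi^r(U^*,x)=\psi^r(U,x)$ for every neuron $x$ and every $r\le t$. For $r=0$, the exchange preserves all sums. For the step from $r<t$ to $r+1$, only neurons of $A\cup B$ have changed weights. At each of them, $g$ and $h$ are exchanged between two neighbors that have the same color $\psi^r$, by (2). So the defining multiset is unchanged.

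It follows that $\psi^{t+1}$ is also unchanged at every neuron outside $A\cup B$. Moreover, $\gamma^t$ is unchanged. To see this, note that at each neuron of $B$ the exchange moves $g$ and $h$ between $u$ and $\bar u$, which have the same color $\psi^t$.

Thus $\xi^{t+2}$ is the same in $U$ and $U^*$ at the four entries joining $P$ to $C$. By Proposition 2(a), the input $z$ of the last NF-Layer is the same at these four entries.

These entries all have one type. On them, (1) is the sum of $d_{[\alpha]}z_\alpha$, a term depending only on the neuron of $P$, a term depending only on the neuron of $C$, and a common term. The functional $\Delta$ annihilates the last three. Hence $\Delta(N(U))=\Delta(N(U^*))$. ∎

For $m=\infty$, the proof gives $\gamma^t(U)=\gamma^t(U^*)$ for all $t$. With Proposition 2(a), this gives the equality of feature multisets used in Section 2.3.

### C.4 Completion of the proof

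Let $U\in E_m$ be generic. Let $f(V)$ have every output channel equal to $\operatorname{dist}(V,GU)$ times the first channel of $V$, where the distance is Euclidean. This map is continuous and equivariant. We have $\Delta(f(U))=0$, while Lemma 5 gives
$$\Delta(f(U^*))=\operatorname{dist}(U^*,GU)\,\Delta(U)\ne0 .$$
By Lemma 6, every NFN with at most $m$ hidden layers has entrywise error at least $|\Delta(f(U^*))|/8$ somewhere on the compact set $\{U,U^*\}$.

So every exclusion set $Z$ for depth $m$ contains $U$ or $U^*$. Hence $Z\cup Z^*$ contains all generic points of $E_m$. Since $*$ is an isometry, $\dim Z\ge\dim E_m$, and therefore
$$\kappa_m\le\operatorname{codim}E_m .$$

Minimizing over the layers in the table of Section C.1 gives the upper bounds on $\kappa_2$, $\kappa_3$ and $\kappa_4$. Taking $j'=j$ in the last row gives $\kappa_\infty\le c\lambda_5$. Since $\kappa_m$ is nondecreasing in $m$ and $\kappa_5\ge c\lambda_5$, part 2 follows.

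For part 3, choose $i\sim j$ attaining $\lambda_5$, and take $j'=j$. One of the $s_i$ types of entries through a neuron of layer $i$ contains $n_j$ entries through that neuron. So $\omega_i-s_i\ge n_j-1\ge5$, and
$$\frac{\kappa_4}{c}\le\omega_i+2\omega_j-4+s_i=\lambda_5+4-(\omega_i-s_i)<\lambda_5 .$$
This completes the proof of Theorem 1. ∎
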